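# Unique solvability and stability of Toeplitz absolute value equations are undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteration methods for the absolute value equation (AVE) $A_nx-|x|=b$ with a Toeplitz matrix $A_n$ are analyzed under conditions that are sufficient, but not necessary, for unique solvability. For linear Toeplitz systems, stability can be read off the symbol. We prove that AVEs admit no such test. Given a rational symbol with rational coefficients, it is undecidable whether the AVE has a unique solution for every order $n$ and every $b$. When it does, it is still undecidable whether the residual bounds the error with a constant independent of $n$. Both results hold for symbols of bounded (very large) degree arbitrarily close to $1$, for which the circulant and skew-circulant parts of $A_n$ are positive definite. They also hold for $A_nx-B_n|x|=b$ with banded Toeplitz matrices. For a single order $n$, deciding unique solvability for every $b$ is co-NP-complete already for circulant matrices, and so is the recognition of circulant P-matrices.

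**MSC.** 15B05, 90C33, 65H10, 03D35, 68Q17.

## 1. Introduction

This paper concerns the absolute value equation (AVE)
$$Ax-|x|=b,\qquad A\in\mathbb R^{n\times n},\quad x,b\in\mathbb R^n,\tag{1.1}$$
where $A$ is a nonsymmetric Toeplitz matrix and $|x|$ is taken componentwise. We also treat the extended form
$$Ax-B|x|=b\tag{1.2}$$
with two Toeplitz matrices. These equations are closely tied to the linear complementarity problem; see [12, 15].

For general matrices, unique solvability for every $b$ is well understood. The inequality $\|A^{-1}\|_2<1$ is sufficient for (1.1) [15], and many other conditions are surveyed in [12, 13]. The exact condition can be checked with $2^n$ determinants. Checking it is co-NP-hard, by Coxson's theorem on P-matrices [5].

Toeplitz AVEs come from discretizations with constant coefficients, for example of fractional diffusion equations. Gu, Huang, Li, Wang and Li [10] designed two fast iterations for them, based on the circulant and skew-circulant splitting (CSCS) $A=C+S$ of Ng [16]. Their global convergence theorem assumes that $C$ and $S$ are positive definite and that $\|A^{-1}\|_2<1$. By a result of Rump [18], this norm condition can be far from necessary for unique solvability, even for circulant matrices.

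Toeplitz matrices are usually studied as a sequence $A_n=T_n(a)$ generated by a symbol $a$, and one looks for conditions on $a$ that cover all orders at once. For linear systems the Gohberg–Feldman theorem gives such a condition [3]. If $a$ is continuous, then $T_n(a)$ has uniformly bounded inverses for large $n$ exactly when $a$ has no zero on the unit circle and has winding number zero. It is natural to ask for the corresponding criterion for AVEs.

We show that no such criterion is algorithmic. For rational symbols, unique solvability of (1.1) for all $n$ and $b$ is undecidable. So is the existence of an error bound independent of $n$, even when unique solvability is known (Theorem 4.1). In these instances $C$ and $S$ are positive definite, and $\|A_n^{-1}\|_2$ exceeds $1$ by at most any prescribed amount. Both problems are also undecidable for (1.2) with banded matrices (Theorem 4.2). The same construction shows that Coxson's theorem remains true for circulant matrices (Theorem 4.3).

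Several ingredients have precedents. The encoding of Post's correspondence problem by matrices is due to Paterson [17], and its encoding by affine contractions to Dube [7]. Related undecidability results for products of arbitrary matrices appear in [1, 2]. Sets with distinct sums were used in [4] to embed graphs in circulant graphs. Penalizing illegal patterns is the standard way to program a translation-invariant system, as in [6]. The difficulty here is that the symbol is scalar, the only freedom is one sign per coordinate, and every sign pattern has to be controlled.

Section 2 collects facts on regularity and stability and introduces the problem from which we reduce. Section 3 constructs the symbols and proves the reduction. Section 4 derives the main theorems, and Section 5 gives conclusions.

## 2. Preliminaries

### 2.1. Regularity and stability

A *rational symbol* is a function $a\in\mathbb Q(z)$ without poles on the unit circle. Its Laurent coefficients $a_s$ on that circle decay exponentially. We write $T_n(a)=(a_{t-t'})_{t,t'=1}^n$, and $(ax)_t=\sum_sa_sx_{t-s}$ for a bounded sequence $x$ on $\mathbb Z$.

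The letter $D$ always denotes a diagonal matrix with diagonal entries in $[-1,1]$. It is a *sign matrix* if these entries are $\pm1$.

**Definition 2.1.** A real pair $(A,B)$ is *regular* if $A-BD$ is nonsingular for every $D$. A sequence $(A_n,B_n)$ is *stable* if all its pairs are regular and
$$\sup_n\max_D\|(A_n-B_nD)^{-1}\|_2<\infty .$$
This supremum is its *stability constant*.

The following facts are essentially known; see [12, 20, 21].

**Proposition 2.1.**

1. Equation (1.2) has a unique solution $x^*$ for every $b$ if and only if $(A,B)$ is regular. In that case the least constant $c$ such that $\|x-x^*\|_2\le c\|Ax-B|x|-b\|_2$ for all $x,b$ is $\max_D\|(A-BD)^{-1}\|_2$.
2. If $\det(A-BD)>0$ for all sign matrices, then $(A,B)$ is regular, and every norm of $(A-BD)^{-1}$ is maximal at a sign matrix.
3. If $A_n,B_n$ are generated by rational symbols, then the $1$-norm and the $\infty$-norm give the same notion of stability as the $2$-norm.

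*Proof.* (1) We always have $|x|-|x'|=D(x-x')$ for some $D$. Conversely, every $D$ and every difference $v=x-x'$ occur together: take $x=(v+D|v|)/2$ and $x'=(-v+D|v|)/2$. This gives the statements on uniqueness and on the constant. For a regular pair, the map $x\mapsto Ax-B|x|$ is bi-Lipschitz, hence onto by invariance of domain.

(2) The determinant is affine in each entry of $D$. When one entry varies, the inverse moves monotonically along a segment, by the Sherman–Morrison formula.

(3) Suppose the inverses are uniformly bounded in one of the three norms. Conjugation by $\operatorname{diag}(e^{\pm\eta t})$ fixes $D$. It changes $A_n$ and $B_n$ by amounts that tend to zero with $\eta$, uniformly in $n$. Hence, for a small $\eta>0$, the $(t,t')$ entries of all the inverses are bounded by a fixed multiple of $e^{-\eta|t-t'|}$. This bounds all three norms. ∎

**Remark.** Complex vectors $x,b$ are allowed in [10]. For real matrices this changes neither property. Indeed, $|x|-|x'|=D\operatorname{Re}(x-x')+D'\operatorname{Im}(x-x')$ for two matrices $D,D'$ as above, and the imaginary part of (1.2) is linear.

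### 2.2. Affine automata

**Definition 2.2.** An *automaton* of size $N$ consists of the following data:

- a directed graph with $N$ vertices, each having an incoming arc, and a nonempty set of *final* vertices;
- for each vertex $\alpha$, an affine map $\xi\mapsto M_\alpha\xi+u_\alpha$ of $\mathbb R^6$ with rational entries of modulus at most $1/20$;
- a vector $\mathbf c\in\mathbb Q^6$ with $\|\mathbf c\|_\infty\le2$.

It is *$\varepsilon$-small* if the entries of all $M_\alpha,u_\alpha$ have modulus at most $\varepsilon$. A *history* is an infinite sequence $\pi=(\alpha_1,\alpha_2,\dots)$ with $\alpha_1$ final and with arcs $\alpha_{i+1}\to\alpha_i$. Its *value* is
$$f(\pi)=\mathbf c^T\big(u_{\alpha_1}+M_{\alpha_1}u_{\alpha_2}+M_{\alpha_1}M_{\alpha_2}u_{\alpha_3}+\cdots\big).$$
We have $|f|<1$, and $f^*=\max_\pi f(\pi)$ exists by compactness.

We use two forms of Post's correspondence problem. The input is a list of pairs $(P_i,Q_i)$ of nonempty words over $\{1,2\}$. The question is whether
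$$P_{i_1}P_{i_2}\cdots=Q_{i_1}Q_{i_2}\cdots,\qquad i_1=1,$$
has a finite solution or, in the second form, an infinite solution.

Each form is undecidable for some fixed number of pairs. This follows from the textbook simulation [19, §5.2] of a fixed universal Turing machine, with letters coded in binary. For the infinite form one omits the pairs that erase a halting configuration, so that a solution exists exactly when the machine runs forever. See also [1, 11].

**Lemma 2.1.** Let $\varepsilon(N)\in(0,1/20]$ be rational and computable in time polynomial in $N$. Consider $\varepsilon(N)$-small automata of size $N$.

1. For some fixed $N$, it is undecidable whether $f^*>0$.
2. For some fixed $N$, it is undecidable whether $f^*<0$, even if $f^*\le0$ is known.
3. Given an automaton and a rational $f_0>0$, it is NP-hard to distinguish $f^*\ge f_0$ from $f^*<0$.

*Proof.* A map $(X,Y,Z)\mapsto(\lambda_1X+\lambda_2,\lambda_3Y+\lambda_4,\lambda_5Z+\lambda_6)$ acts affinely on the vector $(X,Y,X^2,XY,Y^2,Z)$. We use only such maps, and choose $\mathbf c$ to represent $Z-(X-Y)^2$. The value of a history is obtained by composing its maps, starting from the origin, and passing to the limit.

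Let $R\ge4$ be an integer, and put $[P]=\sum_i P(i)R^{-i}$ for a finite or infinite word $P$ with letters $P(i)$. Distinct words give distinct numbers. To a pair $(P,Q)$ assign the map
$$(X,Y,Z)\mapsto\big([P]+R^{-|P|}X,\ [Q]+R^{-|Q|}Y,\ R^{-2|P|-2|Q|}Z\big).$$
Take the complete graph on the pairs, with loops, and make the first pair the only final vertex. For large $R$ the automaton is $\varepsilon(N)$-small. A history spelling infinite words $P,Q$ has value $-([P]-[Q])^2$. This proves (2).

For (1), add to the complete graph a nonfinal *reset* vertex with the constant map $(0,0,1/R)$. A history that spells finite words $P,Q$ before its first reset has value
$$R^{-1-2|P|-2|Q|}-([P]-[Q])^2 .$$
This is positive exactly when $P=Q$, since otherwise $|[P]-[Q]|\ge R^{-\max(|P|,|Q|)}$.

For (3), it is NP-hard to decide whether given positive integers $n_1,\dots,n_m$ satisfy $\sum\pm n_i=0$ for some signs [9]. Take a reset vertex with a loop, followed by layers $\{(i,+),(i,-)\}$ for $1\le i\le m$. Include all arcs from each layer to the next, and make the last layer final. Assign to $(i,\pm)$ the map
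$$(X,Y,Z)\mapsto(X/R\pm n_iR^{-i},\ 0,\ Z/R^2).$$
An integer $R$ of polynomial bit length makes the automaton small enough. The values are $R^{-2m}\big(1/R-(\sum\pm n_i)^2\big)$, so we take $f_0=R^{-2m-1}$. ∎

## 3. Simulation of an automaton by a Toeplitz AVE

We construct two Laurent polynomials $p_0$ and $p_1$. A sign matrix will select, at each index, one of the equations $(p_0x)_t=0$ and $(p_1x)_t=0$. The first copies the previous value with a slight decay. The second recomputes the value from its surroundings.

The construction has three scales. The main part of $p_1$ forces the recomputations to be about $L$ apart, with values of alternating sign. Terms of size $\delta$ force the exact distances to spell a walk in the automaton. Terms of size $\varepsilon\ll\delta$ then compute the value of that walk.

### 3.1. The symbols

Fix an automaton of size $N$. Add a vertex $\circ$ with a loop, and an *exit arc* from every final vertex to $\circ$. Put $\ell=28$.

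**States.** A *state* is a pair $(\alpha,i)$ of a vertex and a *counter* $i\in\mathbb Z/3\ell\mathbb Z$. Its *position* is the residue of $i$ modulo $\ell$, taken in $\{1,\dots,\ell\}$. There is a *transition* $(\alpha,i)\to(\beta,i+1)$ in two cases: the position is less than $\ell$ and $\beta=\alpha$, or the position is $\ell$ and $\alpha\to\beta$ is an arc.

Number the states $1,\dots,N'$. Give state $\xi$ the code $\theta(\xi)=\xi+X\xi^2+X^2\xi^3$, where $X=3N'^2+1$. A sum of three codes determines the first three power sums of the states. It therefore determines the three states as a multiset, and the same follows for sums of two codes. Put
$$K=\theta(N'),\qquad L=5\ell K,\qquad L_\pm=L\pm K .$$
Then $L$ is polynomial in $N$, and the intervals $[mL_-,mL_+]$ for $1\le m\le2\ell+1$ are disjoint.

**Parameters.** Throughout Section 3, $O(X)$ denotes a quantity of modulus at most $L^cX$, where $c$ is an absolute constant. Fix an absolute integer $c_0$, sufficiently large compared with the finitely many exponents $c$ that occur below. Let
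$$0<\delta\le L^{-c_0},\qquad0<\varepsilon\le L^{-c_0}\delta,\qquad0\le\mu\le\delta,\qquad0\le\tau\le1,\tag{3.1}$$
and assume that the automaton is $\varepsilon$-small. The reduction uses $\tau=1$; other values occur only in a homotopy. Define
$$r=\frac1{1+\varepsilon},\quad\rho=r^{-L},\quad\omega_-=\frac{\rho^2}{1+\rho^2},\quad\omega_+=\frac1{1+\rho^2},\quad\kappa=\frac{\rho^2-1}{\rho^4(1+\rho^2)^2}.$$
Thus $\rho=1+O(\varepsilon)$ and $\kappa=O(\varepsilon)$.

**Couplings.** Divide the $\ell$ positions into seven *cells* of four. The middle cell is the *port*, and the other six are *memory cells*. Let $\Phi$ be the $\ell\times7$ matrix whose $i$th column is supported in cell $i$, where it equals
$$(-\omega_+,1,-\omega_-,0)^T\quad\text{for a memory cell},\qquad(1,0,0,0)^T\quad\text{for the port}.$$
Let $\Psi=J_7\Phi^TJ_\ell$, where $J_m$ is the reversal matrix of order $m$. The $i$th row of $\Psi$ has the same four entries in cell $i$, in reverse order.

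To every arc we attach a $7\times7$ matrix indexed by cells. Partitioned into memory indices $\mathrm m$ and the port index $\mathrm p$, these matrices are
$$E_{\beta\alpha}=\frac{\rho^{2\ell}}{\omega_+}\begin{pmatrix}M_\beta&u_\beta\\0&0\end{pmatrix},\qquad E_{\circ\alpha}=\tau\kappa\rho^{2\ell}\begin{pmatrix}0&0\\\mathbf c^T&1\end{pmatrix},\qquad E_{\circ\circ}=0,\tag{3.2}$$
for an original arc $\alpha\to\beta$, an exit arc and the new loop, respectively. All their entries are $O(\varepsilon)$.

**Coefficients.** Let $1\le m\le2\ell$. An integer $s\in[mL_-,mL_+]$ is *legal* if
$$s=mL+\theta(\xi')-\theta(\xi)$$
for some walk of $m$ transitions from $\xi$ to $\xi'$. The counters show that $\xi\ne\xi'$, so $s$ determines both states. Let their vertices be $\alpha,\beta$ and their positions $i,i'$. Set
$$\hat h(s)=\begin{cases}(\Phi E_{\beta\alpha}\Psi)_{i'i}&\text{if $s$ is legal and }m=\ell+i'-i,\\0&\text{for all other legal }s,\\-\delta&\text{if $s$ is not legal.}\end{cases}$$
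The first case is the one in which the walk uses exactly one arc. Finally, put
$$k^0(z)=-\frac{\omega_-}{L_-}\sum_{s=1}^{L_-}z^s-\omega_+z^{-L_+},\qquad k(z)=k^0(z)+(1-z)\sum_{m=1}^{2\ell}(-1)^m\sum_{s=mL_-}^{mL_+}\hat h(s)z^s,$$
$$p_0(z)=1-rz,\qquad p_1(z)=1-k(rz),\qquad q=p_1-\mu p_0 .\tag{3.3}$$

On the unit circle,
$$\operatorname{Re}\big(1-k^0(e^{i\phi})\big)\ge\frac{2+\cos\phi+\cos2\phi}{2L}\ge\frac7{16L}.$$
Since $q=1-k^0+O(\delta)$ there, we have $\operatorname{Re}q\ge1/(4L)$. In particular, $1/q$ has an absolutely convergent Laurent series.

### 3.2. The equations on a legal stretch

Consider an increasing sequence of integers $t_j$, indexed by an interval of $\mathbb Z$. We call them *nodes*, and call their consecutive differences *gaps*. A set of at least four consecutive nodes is a *legal stretch* if its gaps lie in $[L_-,L_+]$ and all sums of one, two or three consecutive gaps are legal.

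**Lemma 3.1.** The nodes of a legal stretch carry states $\xi_j$ in one of two ways:

- *forward*: $\xi_{j-1}\to\xi_j$, and $t_j-jL-\theta(\xi_j)$ is constant;
- *backward*: $\xi_j\to\xi_{j-1}$, and $t_j-jL+\theta(\xi_j)$ is constant.

*Proof.* Each gap determines a transition. Let $\xi\to\xi'$ and $\eta\to\eta'$ belong to consecutive gaps. Legality of their sum gives an equality of multisets
$$\{\xi',\eta',\zeta\}=\{\xi,\eta,\zeta'\}$$
for some states $\zeta,\zeta'$. If $\xi'\ne\eta$ and $\eta'\ne\xi$, then $\xi'$ and $\eta'$ must both be matched with the single entry $\zeta'$, which is impossible. So the two transitions join in forward or in backward order. The counters exclude both orders at once.

Suppose the order changes within three consecutive gaps. After cancellation, their sum is
$$3L+\theta(\xi')+\theta(\eta')-\theta(\xi)-\theta(\eta)$$
for four states $\xi',\eta';\xi,\eta$ whose counters have the form $(i+1,i+2;\,i,i)$ or $(i+2,i+2;\,i,i+1)$. Neither $\xi'$ nor $\eta'$ lies in $\{\xi,\eta\}$. The same multiset argument shows that this sum is not legal. ∎

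Let $x$ be a sequence with $(p_0x)_t=0$ whenever $t$ is not a node. Then $r^{-t}x_t$ is constant on each interval $[t_j,t_{j+1})$. Put
$$y_j=(-1)^jr^{-t_j}x_{t_j},\qquad\sigma_j=y_j+y_{j-1},\qquad(\Lambda y)_j=y_j-\omega_-y_{j-1}-\omega_+y_{j+1}.$$
Suppose the $2\ell+1$ gaps before $t_j$ and the two gaps after it lie in $[L_-,L_+]$. Then $t_j-L_-,\dots,t_j-1$ lie in $[t_{j-1},t_j)$, and $t_j+L_+$ lies in $[t_{j+1},t_{j+2})$. The factor $1-z$ in $k$ sees only the jumps at nodes. Hence
$$\begin{aligned}(p_0x)_{t_j}&=(-1)^jr^{t_j}\sigma_j,\\(p_1x)_{t_j}&=(-1)^jr^{t_j}\Big[(\Lambda y)_j-\sum_{m=1}^{2\ell}\hat h(t_j-t_{j-m})\,\sigma_{j-m}\Big].\end{aligned}\tag{3.4}$$

In a legal stretch, the nodes fall into *blocks* of $\ell$ nodes, each block running once through all positions. Number the nodes so that block $\nu$ consists of $\nu\ell+1,\dots,\nu\ell+\ell$. Away from the ends of the stretch, the sums in (3.4) for block $\nu$ form the vector $\Phi\mathbf s_\nu$, where
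$$\mathbf s_\nu=E_\nu\mathbf z_{\nu-1},\qquad\mathbf z_\nu=\Psi\,(\sigma_{\nu\ell+1},\dots,\sigma_{\nu\ell+\ell})^T.\tag{3.5}$$
In the forward case, $E_\nu$ is the matrix $E$ of the arc joining blocks $\nu-1$ and $\nu$. In the backward case it is $J_7E^TJ_7$, because
$$J_\ell(\Phi E\Psi)^TJ_\ell=\Phi\,(J_7E^TJ_7)\,\Psi .$$

Now suppose also that $p_1x$ vanishes at these nodes, so that $\Lambda y=\Phi\mathbf s_\nu$ on block $\nu$. If $j$ is the second node of a memory cell, the entry of $\mathbf z_\nu$ for that cell is $(\Lambda\sigma)_{j+1}=(\Lambda y)_j+(\Lambda y)_{j+1}$. Moreover, the column of $\Phi$ for that cell is $\Lambda$ applied to the unit vector at $j$.

Define $v$ by subtracting from $y$, at the second node of each memory cell, the corresponding entry of $\mathbf s_\nu$. The two observations give
$$\mathbf z_\nu^{\mathrm m}=\omega_+\mathbf s_\nu^{\mathrm m},\qquad\mathbf z_\nu^{\mathrm p}=v_{\nu\ell+15}+v_{\nu\ell+16},\qquad(\Lambda v)_j=\begin{cases}\mathbf s_\nu^{\mathrm p}&\text{if }j=\nu\ell+13,\\0&\text{otherwise.}\end{cases}\tag{3.6}$$

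Eliminating the memory from (3.5) and (3.6), starting at a block $\nu_0<\nu$, gives
$$\mathbf s_\nu^{\mathrm p}=\sum_{\nu_0<\nu'<\nu}F_{\nu\nu'}\,\mathbf z^{\mathrm p}_{\nu'}+(\text{a linear function of }\mathbf z_{\nu_0}).\tag{3.7}$$
Here $F_{\nu,\nu-1}=E_\nu^{\mathrm{pp}}$, and for $\nu'<\nu-1$,
$$F_{\nu\nu'}=E_\nu^{\mathrm{pm}}\,(\omega_+E_{\nu-1}^{\mathrm{mm}})\cdots(\omega_+E_{\nu'+2}^{\mathrm{mm}})\,(\omega_+E_{\nu'+1}^{\mathrm{mp}}).$$
The last term of (3.7) is given by a similar product of $\nu-\nu_0$ factors. A product of $d\ge1$ such factors is $O(\varepsilon)4^{-\ell d}$.

A stretch contains at most one exit arc. If it contains none, all $F_{\nu\nu'}$ vanish by (3.2). Otherwise, let the exit arc join blocks $-1$ and $0$. Extend the vertices on the automaton's side of it to a history $\pi$.

The only coefficients that can be nonzero are then $F_{0,-d}$ in the forward case and $F_{d-1,-1}$ in the backward case, for $d\ge1$. Transposing the product shows that they are the same numbers $F_d$ in both cases:
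$$F_1=\tau\kappa\rho^{2\ell},\qquad F_d=\tau\kappa\rho^{2\ell d}\,\mathbf c^TM_{\alpha_1}\cdots M_{\alpha_{d-2}}u_{\alpha_{d-1}}\quad(d\ge2).$$
Therefore
$$\sum_{d\ge1}\rho^{-2\ell d}F_d=\kappa\,G(\pi),\qquad G(\pi):=\tau\big(1+f(\pi)\big).\tag{3.8}$$

### 3.3. A Liouville theorem

A *signal* is a bounded real sequence $x$ on $\mathbb Z$, together with a finite or infinite interval $\mathcal I$ and a set of nodes containing $\mathbb Z\setminus\mathcal I$, such that:

- $(p_0x)_t=0$ if $t$ is not a node;
- $(p_1x)_t=0$ if $t\in\mathcal I$ is a node;
- $x_t=0$ or $(qx)_t=0$ if $t\notin\mathcal I$.

The last node at or before $t$ *governs* $t$. The value $x_t$ has the same sign as the value at that node, and its modulus is no larger. If $t$ has no governing node, boundedness forces $x_t=0$.

Node $j$ is *good* if the nodes $j-6\ell,\dots,j+6\ell$ exist and form a legal stretch. Otherwise it is *bad*. A node whose two adjacent gaps exceed $1$ lies in $\mathcal I$. Thus the equations of Section 3.2 hold inside legal stretches, and nodes outside $\mathcal I$ are bad.

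Suppose that bad nodes exist. Let $d(j)$ be the number of steps from node $j$ to the nearest bad node, and put
$$W=\sup_{j\text{ bad}}|x_{t_j}|,\qquad W'=\sup_j2^{-d(j)}|x_{t_j}|\ \ge W .$$
The next two lemmas show that a signal loses a fraction of order $\delta$ at a bad node, and can regain only $O(\varepsilon)$ nearby.

**Lemma 3.2.** Let $\gamma=2^{-9\ell}\delta$. Every bad node $j$ satisfies
$$|x_{t_j}|\le(1-\gamma)\max\Big(W,\ \max_{|i-j|\le16\ell}|x_{t_i}|\Big).$$

*Proof.* We may normalize the outer maximum to $1$. Suppose that $|x_{t_j}|>1-\gamma$. We show that $j$ is good.

*Step 1: the gaps lie in $[L_-,L_+]$.* Let $|i-j|\le12\ell$ and $|t-t_i|\le3\ell L$. If the node governing $t$ is good, it is within $4\ell$ steps of $i$, because $3\ell L+L_+<4\ell L_-$. Hence $|x_t|\le1$ in all cases.

Call a value *large* if its modulus is $1-O(\delta)$. Let $t$ be a node in $[t_i,t_i+L_+]$ with a large value. Every value in its equation has modulus at most $1$, so
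$$x_t=(k^0x)_t+O(\delta).$$
The nonzero coefficients of $k^0$ are negative, have modulus at least $1/(2L)$, and sum to $-1$. We obtain:

$(*)$ The values at $t-L_-,\dots,t-1$ and at $t+L_+$ are large, with sign opposite to $x_t$. The same holds for the nodes governing these points.

We iterate $(*)$ only an absolutely bounded number of times, so all errors remain $O(\delta)$.

If node $i$ is large, then so are nodes $i-1$ and $i-2$, with alternating signs. The point $t_{i-1}-1$ is governed by node $i-2$. By its sign it cannot lie in $[t_i-L_-,t_i-1]$. Thus $t_i-t_{i-1}\ge L_-$.

Let node $i'$ govern $t_i+L_+$. Its sign shows that $i'>i$. If $i'\ge i+2$, the preceding argument shows that the two gaps before $i'$ are at least $L_-$. This contradicts $2L_->L_+$. So $i'=i+1$, this node is large, and $t_{i+1}-t_i\le L_+$.

By induction, the nodes with $|i-j|\le11\ell$ exist, are large, alternate in sign, and have gaps in $[L_-,L_+]$.

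*Step 2: the distances are legal.* Translate so that $t_j=0$, and choose the sign of $x$ so that $y_j>0$. In the range just found, $y_i=|x_{t_i}|+O(\varepsilon)\ge1/2$.

Put $e_i=1-|x_{t_i}|\ge0$. Let $\chi_i=1$ if some distance $t_i-t_{i-m}$ with $1\le m\le2\ell$ is not legal, and let $\chi_i=0$ otherwise. For $|i-j|\le8\ell$, equation (3.4) gives
$$e_{i-1}+e_{i+1}+2\delta\chi_i\le2e_i+O(\varepsilon).$$
Hence $e_i\le2^{|i-j|}\gamma+O(\varepsilon)$, and then $\delta\chi_i\le2^{8\ell}\gamma+O(\varepsilon)<\delta$. All these $\chi_i$ vanish, so $j$ is good. ∎

**Lemma 3.3.** Suppose that $G(\pi)\le1$ for every history.

1. If bad nodes exist, every node satisfies $|x_{t_j}|\le W+O(\varepsilon)\,2^{d(j)}W'$.
2. If there are no bad nodes and $G(\pi)<1$ for every history, then $x=0$.

*Proof.* *Step 1: reduction to a three-term recurrence.* Let $j_-<j<j_+$ be a maximal run of good nodes. Each end $j_\pm$ is a bad node or is infinite. The run lies in a legal stretch that extends $6\ell$ nodes beyond it. So (3.5) and (3.6) hold on all blocks meeting $[j_-,j_+]$.

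By Lemma 3.1 we may translate so that $|t_j-jL|\le K$. Then $r^{t_j}=\rho^{-j}(1+O(\varepsilon))$. Put $w_j=\rho^{-j}v_j$, which is a bounded sequence. In case (1), (3.5) gives
$$|w_j|=|x_{t_j}|+O(\varepsilon)2^{d(j)}W'.\tag{3.9}$$
So it suffices to bound $w$. At finite ends we have $|w_{j_\pm}|\le W+O(\varepsilon)W'$. On the run,
$$(\rho+\rho^{-1})w_j-w_{j-1}-w_{j+1}=g_j,\qquad g_j=(\rho+\rho^{-1})\rho^{-j}(\Lambda v)_j .\tag{3.10}$$

Let $\nu_0$ be the block containing $j_-$. Write $g=g'+g''$, where $g'$ comes from the sum in (3.7). The rest, including any term in block $\nu_0$ itself, satisfies
$$|g''_j|\le O(\varepsilon)\,4^{-(j-j_-)}W'.\tag{3.11}$$
If $j_-=-\infty$, we let $\nu_0\to-\infty$, and boundedness gives $g''=0$.

Put $U(n)=(\rho^n-\rho^{-n})/(\rho-\rho^{-1})$. This function is increasing, and $1\le U(n)\le2^n$ for $n\ge1$. It also satisfies
$$U(m-n)=\rho^{-n}U(m)-\rho^{-m}U(n).\tag{3.12}$$
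On a subinterval $[m,m']$ of $[j_-,j_+]$, the solution of (3.10) is
$$w_j=\frac{U(m'-j)}{U(m'-m)}\,(w_m+\vartheta_j)+\frac{U(j-m)}{U(m'-m)}\,w_{m'},\qquad|\vartheta_j|\le\sum_{m<i<m'}U(i-m)|g_i|.\tag{3.13}$$
Indeed, the Green function is $U(\min(i,j)-m)\,U(m'-\max(i,j))/U(m'-m)$. The two fractions in (3.13) are nonnegative and have sum at most $1$. Formulas with an infinite end are understood as limits, which exist because $w$ is bounded.

If $g'=0$, then (3.11) and (3.13) give (1) directly. Otherwise there is an exit arc between blocks $-1$ and $0$, and $j_-<0<j_+$. Put $P=-j_-$ and $Q=j_+$, and assume $w_0\ge0$.

*Step 2: the value at the exit arc.* The sequence $g'$ is supported on $j\ge1$ and has the form
$$g'_j=\sum_{n\ge1}H_{jn}\hat w_n,\qquad|H_{jn}|\le O(\varepsilon)4^{-j-n}.$$
Here $\hat w_n=w_{-n}$ if node $-n$ lies in a block after $\nu_0$, and $\hat w_n=0$ otherwise. The coefficients $H_{jn}$ are defined for all $j,n\ge1$ by the extended history $\pi$. By (3.6) and (3.8), in either orientation,
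$$\sum_{j,n\ge1}\rho^{-j}H_{jn}\rho^{-n}=(\rho+\rho^{-1})(\rho^4+\rho^6)\,\kappa\,G(\pi)=(\rho-\rho^{-1})\,G(\pi).\tag{3.14}$$

Define a test function by $\psi_j=U(P+j)/U(P)$ on $[-P,0]$, by $\psi_j=U(Q-j)/U(Q)$ on $[0,Q]$, and by $\psi_j=0$ elsewhere. Put
$$e_P=\frac{W'+\rho^{-P}w_0}{U(P)},\qquad e_Q=\frac{W'+\rho^{-Q}w_0}{U(Q)},$$
with value zero at an infinite end. For all $n\ge1$,
$$|\hat w_n-\rho^{-n}w_0|\le O(1)\,U(n)\,e_P,\qquad|\psi_n-\rho^{-n}|\,w_0\le U(n)\,e_Q.\tag{3.15}$$

For nodes after block $\nu_0$, the first bound follows from (3.11)–(3.13) on $[-P,0]$. For the other nodes $\hat w_n=0$ and $n>P-\ell$, so it follows from $U(P)\le3^\ell U(n)$ and $\rho^{-n}\le\rho^{\ell-P}$. The second bound follows from (3.12) if $n\le Q$, and from monotonicity if $n>Q$.

We also have $\psi_j\le1$, and $\psi_j\le U(j-j_-)/U(P)$ throughout the run. Therefore (3.11), (3.14) and (3.15) give
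$$\sum_j\psi_jg_j=(\rho-\rho^{-1})G(\pi)w_0+O(\varepsilon)(e_P+e_Q).$$
Multiply (3.10) by $\psi_j$, sum by parts, and use (3.12). The result is
$$(\rho-\rho^{-1})\big(1-G(\pi)\big)w_0+\frac{\rho^{-P}w_0-w_{j_-}}{U(P)}+\frac{\rho^{-Q}w_0-w_{j_+}}{U(Q)}=O(\varepsilon)(e_P+e_Q).\tag{3.16}$$

In case (1), $d_0=\min(P,Q)$ is finite. The first term of (3.16) is nonnegative, so
$$w_0\le\big(W+O(\varepsilon)W'\big)\,\frac{1/U(P)+1/U(Q)}{\rho^{-P}/U(P)+\rho^{-Q}/U(Q)}.$$
Since $(1-\rho^{-n})/U(n)=(\rho-\rho^{-1})/(\rho^n+1)$, the last fraction is at most $1+2(\rho-\rho^{-1})U(d_0)$. Thus
$$w_0\le W+O(\varepsilon)\,U(d_0)\,W'.\tag{3.17}$$

*Step 3: the other nodes.* Apply (3.13) on $[-P,0]$, where $\vartheta_j=O(\varepsilon)W'$. This gives $w_j=O(w_0+W')$ there. Hence $g_j=O(\varepsilon)4^{-j}(w_0+W')$ for $j\ge1$. By (3.17), it follows that $\vartheta_j=O(\varepsilon)U(d_0)W'$ on $[0,Q]$. On both halves we obtain
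$$|w_j|\le W+O(\varepsilon)\big(1+U(d_0)\psi_j\big)W'.$$
Finally, $U(d_0)\psi_j\le\min\{U(j-j_-),U(j_+-j)\}\le2^{d(j)}$. Together with (3.9), this proves (1).

In case (2), either there are no nodes and $x=0$, or both ends of the run are infinite. If $g'=0$, then $w=0$ by (3.13). Otherwise (3.16) reads $(1-G(\pi))w_0=0$. Then $w$ vanishes on the left half, so $g=0$, and $w$ vanishes on the right half too. Thus $v=0$. The memory entries now satisfy a homogeneous contracting recurrence by (3.5) and (3.6), and boundedness forces them to vanish. Hence $y=0$ and $x=0$. ∎

**Theorem 3.1.** A signal is zero in each of the following cases:

1. $G(\pi)\le1$ for all histories, and $\mathcal I\ne\mathbb Z$;
2. $G(\pi)<1$ for all histories.

*Proof.* Suppose that bad nodes exist, as they always do in case (1). Lemma 3.3 gives $W'\le W+O(\varepsilon)W'$, so $W'\le2W$. Lemmas 3.2 and 3.3 then give
$$W\le(1-\gamma)(1+O(\varepsilon))W .$$
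The factor is less than $1$ by (3.1). Hence $W=W'=0$ and $x=0$. If there are no bad nodes, apply Lemma 3.3(2). ∎

### 3.4. The reduction

Take $\tau=1$, $\delta=L^{-c_0}$ and $\varepsilon=\varepsilon(N)=L^{-2c_0}$. Let $\mu\in(0,\delta]$ be rational. We consider the two families
$$A_n=T_n(a),\quad B_n=I,\qquad a=\frac{p_1+\mu p_0}{p_1-\mu p_0},\tag{3.18}$$
$$A_n=T_n(p_1+p_0)^T,\qquad B_n=T_n(p_1-p_0)^T.\tag{3.19}$$
Their symbols can be computed from the automaton in polynomial time. Their degrees are bounded by a polynomial in $N$.

Call a nonzero bounded sequence $x$ *reversing* if $(p_0x)_t\,(p_1x)_t\le0$ for all $t\in\mathbb Z$.

**Lemma 3.4.** If $f^*=0$, a reversing sequence exists. If $f^*>0$, there is one such that $x$, $p_0x$ and $p_1x$ are supported in an interval of length
$$n_0=O\big(\varepsilon^{-1}(1+\log(1/f^*))\big).$$

*Proof.* Take a history of value $f^*$. Form a doubly infinite forward legal stretch in which block $-i$ has vertex $\alpha_i$ and the blocks $\nu\ge0$ have vertex $\circ$. Let $P$ be a positive multiple of $\ell$, or $P=\infty$, and set
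$$v_j=\max(0,\rho^{2j}-\rho^{-2P})\qquad(j\le13).$$

Define $\mathbf s_\nu$ by $\mathbf s_\nu=E_\nu\mathbf z_{\nu-1}$ and the first two identities of (3.6), summing the convergent series from $-\infty$. By (3.8),
$$\mathbf s_0^{\mathrm p}=\omega_+(\rho^2-1)\rho^{26}(1+f'),\qquad f'=f^*+O(\rho^{-2P}).$$
We also have $\mathbf s_0^{\mathrm m}=0$, and $\mathbf s_\nu=0$ for $\nu>0$. Continue $v$ by
$$v_j=\max\big(0,\ v_{13}-f'(\rho^{2j}-\rho^{26})\big)\qquad(j\ge13).$$

Without the two maxima, these expressions solve the last equation of (3.6). With them, that equation still holds for all $j<13$ except $j=-P$. For $j\ge13$ it holds with "$\le$" in place of "$=$".

Add the memory entries to $v$ to obtain $y$. Define $x$ at the nodes from $y$, and between the nodes by $p_0x=0$. Node $-P$ is the fourth node of a cell, so the identity $\mathbf z_\nu^{\mathrm m}=\omega_+\mathbf s_\nu^{\mathrm m}$ holds for all $\nu<0$. Hence the vectors $\mathbf s_\nu$ just defined are those of (3.5).

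The bracket in (3.4) is therefore zero for $j<13$ with $j\ne-P$, and nonpositive for $j\ge13$. Moreover $\sigma_{-P}=0$, and $\sigma_j\ge0$ for $j\ge13$. Thus $(p_0x)_t(p_1x)_t\le0$ for all $t$.

If $f^*=0$, take $P=\infty$. Then $f'=0$ and $|x_{t_j}|=O(\rho^{-|j|})$, so $x$ is bounded.

If $f^*>0$, some $P=O(\varepsilon^{-1}(1+\log(1/f^*)))$ gives $f'\ge f^*/2$. Then $v$ also reaches zero on the right within that order of steps. ∎

**Theorem 3.2.** Let the automaton have size $N$ and be $\varepsilon(N)$-small. For each of the families (3.18) and (3.19), the following hold.

1. If $f^*<0$, the family is stable, and no reversing sequence exists.
2. If $f^*=0$, every pair is regular, but the family is not stable.
3. If $f^*>0$, no pair of order $n\ge n_0$ is regular.

*Proof.* Let $(a_+,a_-)$ be $(a,1)$ for the first family and $(p_1+p_0,\,p_1-p_0)$ for the second. Put
$$\mathcal M_n(D)=T_n(a_+)-D\,T_n(a_-).$$
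This is $A_n-B_nD$ or its transpose.

Let $q_*=q$ for the first family and $q_*=1$ for the second. If $D$ is a sign matrix, each row of $\mathcal M_n(D)$ is a positive multiple of the corresponding row of $T_n(p_0/q_*)$ or of $T_n(p_1/q_*)$. Let $\mathcal N$ be the matrix with these positive factors removed. If $\mathcal Nu=0$ and $u$ is extended by zero, then $x=q_*^{-1}u$ is a summable signal with $\mathcal I=[1,n]$.

*Regularity for $f^*\le0$.* We deform $\mathcal N$ continuously, keeping the choice of rows fixed. First decrease $\tau$ to $0$. Then multiply $\delta,\varepsilon,\mu$ and all $M_\alpha,u_\alpha$ by a common factor decreasing to $0$. Before the end of this second stage, (3.1) and $G\le1$ hold. So $\mathcal N$ is nonsingular by Theorem 3.1(1).

At the end of that stage, $p_0=1-z$ and $p_1=q=1-k^0$. Now replace $k^0$ by $\lambda k^0$, with $\lambda$ decreasing from $1$ to $0$. The real part of $q$ stays positive on the circle. A null vector would give a nonzero summable $x$ that satisfies, at each $t$, one of
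$$x_t=x_{t-1},\qquad x_t=\lambda(k^0x)_t,\qquad x_t=0 .$$
All three fail at the first $t$ where $|x_t|$ is maximal, because the coefficients of $k^0$ have absolute sum $1$ and $k^0_1\ne0$.

At $\lambda=0$ the matrix $\mathcal N$ is unit lower triangular. Hence $\det\mathcal N>0$ along the whole deformation, and Proposition 2.1(2) gives regularity.

*Stability for $f^*<0$.* We use the compactness argument of limit operator theory [14]. If the family is not stable, Proposition 2.1 gives a sequence of orders $n$, sign matrices $D$ and vectors $u$ with
$$\|u\|_\infty=1,\qquad\|\mathcal M_n(D)u\|_\infty\to0 .$$
Extend each $u$ by zero and translate so that $|u_0|=1$. Along a subsequence, the vectors, the signs and the indicator functions of the translated intervals converge pointwise. All symbols have summable coefficients, so the equations pass to the limit. The limit vector gives a nonzero signal $q_*^{-1}u$, contrary to Theorem 3.1(2).

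*Reversing sequences.* Let $x$ be reversing and put $u=q_*x\ne0$. Then $|a_+u|\le|a_-u|$ componentwise. So $a_+u=D\,a_-u$ for a doubly infinite diagonal matrix $D$ with entries in $[-1,1]$.

If $f^*>0$, Lemma 3.4 lets us translate the support of $u$ into $[1,n]$ for any $n\ge n_0$. The corresponding matrix $\mathcal M_n(D)$ is singular. This proves (3).

For a general reversing sequence, multiply $u$ by a tent function of height $1$ and slope $1/m$, centered at a point where $u\ne0$. The product has finite support, and its sup norm is bounded below independently of $m$. Its image under $a_+-Da_-$ tends uniformly to zero as $m\to\infty$, since the coefficients of $a_\pm$ decay exponentially. Thus a reversing sequence excludes stability. This completes (1), and with Lemma 3.4 it completes (2). ∎

## 4. Undecidability and hardness results

**Theorem 4.1.** There is an absolute constant $d_*$ with the following property. Fix $\eta\in(0,1)$. Consider the rational symbols $a$ of degree at most $d_*$ that satisfy
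$$|a_0-1|+\sum_{s\ne0}|a_s|\le\eta .\tag{4.1}$$

1. It is undecidable whether $T_n(a)x-|x|=b$ has a unique solution for all $n$ and $b$. The same holds with "all sufficiently large $n$" or "infinitely many $n$" in place of "all $n$".
2. Even if the solution $x^*$ is known to be unique for all $n$ and $b$, it is undecidable whether there is a constant $c$ such that
$$\|x-x^*\|_2\le c\,\|T_n(a)x-|x|-b\|_2\qquad\text{for all }n,\ x,\ b .$$

For every symbol satisfying (4.1), the circulant and skew-circulant parts of $T_n(a)$ are positive definite, and $\|T_n(a)^{-1}\|_2\le1/(1-\eta)$.

*Proof.* Apply Theorem 3.2 and the family (3.18) to the automata of Lemma 2.1(1) and (2), and use Proposition 2.1(1). These automata have fixed sizes, so the degree of $a$ is bounded.

We have $a-1=2\mu p_0/q$. The function $p_0/q$ and its derivative are bounded on the circle by a fixed power of $L$. Hence so is the absolute sum of its Laurent coefficients, and a sufficiently small fixed $\mu$ gives (4.1).

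The two parts of $T_n(a)$ are normal matrices, with eigenvalues of the form $\frac12\sum_{|s|<n}a_s\zeta^s$ where $\zeta^{2n}=1$. By (4.1) these have real part at least $(1-\eta)/2$. Finally, $\|T_n(a)-I\|_2\le\eta$. ∎

**Theorem 4.2.** For some fixed bandwidth, both problems of Theorem 4.1 are undecidable for $A_nx-B_n|x|=b$, where $A_n$ and $B_n$ are banded Toeplitz matrices with given rational diagonals.

*Proof.* Use the family (3.19) in the same reduction. ∎

**Corollary 4.1.** In the setting of either theorem, no computable function of the input bounds the least order at which unique solvability fails, whenever such an order exists. No computable function of the input bounds the stability constant of every stable family.

*Proof.* The matrix entries are effectively computable algebraic numbers. So for a given order we can decide regularity and compare the constant of Proposition 2.1(1) with any integer. A bound of the first kind would therefore decide the first problem.

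A bound of the second kind would let us recognize every unstable family after finitely many steps. For the automata of Lemma 2.1(2), we would then recognize the case $f^*=0$. The case $f^*<0$ can also be recognized, since truncating the histories computes $f^*$ to any accuracy. This contradicts Lemma 2.1(2). ∎

Recall that a *P-matrix* is a real matrix whose principal minors are all positive. Equivalently, no $u\ne0$ satisfies $u_t(Mu)_t\le0$ for all $t$ [8].

**Theorem 4.3.** For a circulant matrix with rational entries, given by its full first column, the following problems are co-NP-complete:

1. deciding whether (1.1) has a unique solution for every $b$;
2. deciding whether it is a P-matrix.

The same is true for Toeplitz matrices.

*Proof.* Both problems are in co-NP. A negative answer is certified by two sign matrices with $\det(A-D)\det(A-D')\le0$, or by a nonpositive principal minor.

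Take an instance of Lemma 2.1(3). Choose $n$ at least as large as the bound of Lemma 3.4, evaluated at $f_0$. This $n$ can be taken polynomial in the input length. With $Z$ the cyclic shift of order $n$, put
$$A=a(Z),\qquad M=p_0(Z)\,p_1(Z)^{-1}.$$
Neither $q$ nor $p_1$ vanishes on the unit circle. So these are well-defined rational circulant matrices, computable in polynomial time.

Substituting $u=q(Z)x$ shows that $|Au|\le|u|$ has a nonzero solution exactly when an $n$-periodic reversing sequence exists. This is the condition for $(A,I)$ not to be regular. Substituting $u=p_1(Z)x$ shows that it is also the condition for $M$ not to be a P-matrix.

If $f^*<0$, no such sequence exists, by Theorem 3.2(1). If $f^*\ge f_0$, repeating the sequence of Lemma 3.4 with period $n$ gives one. ∎

**Remark.** Nonsymmetry is essential in Theorem 4.1. For symmetric $A$, the pair $(A,I)$ is regular exactly when $A-I$ and $A+I$ are nonsingular with the same inertia; see [12, Proposition 3]. Under (4.1), symmetric matrices $T_n(a)$ satisfy this for all $n$ exactly when $a\ge1$ on the circle and $a\not\equiv1$. That condition is decidable.

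## 5. Conclusions

We have shown that neither unique solvability nor stability of a Toeplitz AVE, taken over all orders, can be decided from a rational symbol. This is so even when the CSCS parts are positive definite and the norm condition of [10] fails by an arbitrarily small amount. Every decidable sufficient condition for either property, such as a frequency inequality or a linear matrix inequality of computable size, must therefore miss some symbols that have the property. For a single order, the test of unique solvability remains co-NP-complete under circulant structure.

The degrees in the construction are very large, and the results say nothing about particular symbols such as those from fractional diffusion. For $B=I$ the symbols are rational, and bandedness was obtained only for (1.2). Whether the two problems are decidable for (1.1) with a banded Toeplitz matrix is left open.
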